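# Minimax testing of synchronization for multiple time series with many change-points

Claude

*Autonomous unpublished manuscript*

## Abstract

A panel of $d$ series of length $n$ changes its mean repeatedly, and we ask whether the series change at exactly the same times. The number, dates and signs of the changes are unknown. We assume Gaussian white noise, groups of changes separated on a known scale $\Delta$, and jumps of a common known order $\delta$ not exceeding the noise level. In this setting we determine the minimax separation rate up to constants, jointly in $n,d,\Delta$ and $\delta$. The unknown dates can have a polynomial cost, and the rate has several phase transitions. Misalignment of an arbitrarily small fixed fraction of the data is detectable exactly when $nd^2\Delta^3\delta^8\to\infty$. This includes cases in which individual changes are undetectable. For two series with shrinking but strongly detectable jumps and lags of order at most $\delta^{-2}$, we also find the exact asymptotic minimax power. It is attained under dependent, non-Gaussian errors that admit a strong approximation.

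**Keywords:** Change-point, Multiple time series, Synchronization, Minimax testing, Incidental parameters

## 1 Introduction

Let $\mathbf X_i=(X_{i1},\dots,X_{id})^\top$, $d\ge2$, follow the model

$$\mathbf X_i=\boldsymbol\mu_i+\mathbf e_i,\qquad \mu_{ij}=\mu_{0j}+\sum_{k=1}^K\delta_{kj}I\{i>\tau_{kj}\},\qquad 1\le i\le n. \tag{1.1}$$

We call the integer dates $\tau_{k1},\dots,\tau_{kd}$ the $k$-th *event*. One may think of successive floods recorded at $d$ gauges. The synchronization hypothesis is

$$H_0:\ \tau_{k1}=\dots=\tau_{kd}\quad\text{for every }k. \tag{1.2}$$

We measure departures from it by

$$\mathcal D=\sum_{k=1}^K\min_t\sum_{j=1}^d|\tau_{kj}-t|. \tag{1.3}$$

This is the number of entries of the data matrix that lie on the wrong side of the best common dates.

Our starting point is [15], which gives a bootstrap test of (1.2) for a single event, also when $d$ grows. Its conclusion raises the case of several events, and observes that they must be separated in time for the question to be identifiable. We use the following form of that requirement.

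**Assumption 1.1.** For an integer $\Delta\ge1$ with $n\ge32\Delta$, dates of the same event differ by at most $\Delta$, dates of different events differ by at least $10\Delta$, and all dates lie in $[10\Delta,n-10\Delta]$.

Tests for common breaks have also been developed in econometrics. A quasi-likelihood ratio test is given in [13], and residual or projected CUSUM tests in [8, 11]. These works keep the number of breaks fixed and estimate them. The minimax theory in [10, 14] concerns the detection of changes that are assumed to be simultaneous, and [3] studies estimation when one date fluctuates across series. To our knowledge, the optimal accuracy of a synchronization test with many events has not been determined. The difficulty is of Neyman–Scott type [12]. Each event brings its own unknown date and signs, and errors in estimating them accumulate.

We solve this problem for standard Gaussian noise and jumps of order $\delta\le1$. Put

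$$N=\frac n\Delta,\quad E=\Delta\delta^2,\quad \lambda=d\delta^2(E\wedge1),\quad w=\Delta\wedge\frac1\lambda,\quad h=\Big(\frac{w}{N\lambda^2}\Big)^{1/3}. \tag{1.4}$$

Here $N$ is the order of the largest possible number of events, and $E$ is the energy of one change in one series. The quantity $\lambda$ is the order of the squared jump after the series are pooled with estimated signs, and $w$ is the resulting uncertainty about a date. Theorems 2.1 and 3.1 show that the smallest detectable value of $\mathcal D$ has order

$$D^*=\frac{\sqrt{Nd}}{\delta^2}+Nd\min\{h,h^{3/2}\}, \tag{1.5}$$

up to the trivial ceiling $nd$. No logarithmic factor is lost. When $h\ge1$, the rate is as follows.

| Energy of one change | Order of $\delta^2D^*$ |
|---|---|
| $E\ge1$ | $\sqrt{Nd}+N^{2/3}$ |
| $d^{-1/2}\le E\le1$ | $\sqrt{Nd}+N^{2/3}/E$ |
| $E\le d^{-1/2}$ | $N^{2/3}(d/E)^{1/3}$ |

The first term of (1.5) comes from a few large lags. The second comes from many small lags, hidden by the uncertainty about the dates. Theorem 4.1 gives the exact constant in the second term for two series with strongly detectable, shrinking jumps and lags $O(\delta^{-2})$. Its test allows the dependent errors of [15].

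### 1.1 Organization

Section 2 constructs the test, and Section 3 states the matching lower bound. Section 4 treats the exact constant and dependent errors. Proofs follow the references, in Sections 6–8.

### 1.2 Notation

We use $|\cdot|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_q$ for the $\mathcal L_q$ norm. The $j$-th series is $X_{\cdot j}$. Positive constants $c,C$ may change between occurrences. The standard normal distribution function and its quantiles are $\Phi$ and $z_\alpha$.

## 2 Methodology

In Sections 2 and 3 the errors are i.i.d. $N(\mathbf 0,I_d)$, Assumption 1.1 holds, and $K$ and $\mu_{0j}$ are arbitrary. Fix $A\ge1$ and define

$$\mathcal M_0=\{\mathcal D=0,\ \text{all }|\delta_{kj}|\le A\delta\},\qquad \mathcal M_1(D)=\{\mathcal D\ge D,\ \text{all }|\delta_{kj}|\in[\delta,A\delta]\}.$$

Under the null, jumps may therefore be zero or arbitrarily small.

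### 2.1 Test statistics

For integers $u$ and $s\ge1$, let $\psi_{u,s}$ be the unit vector equal to $-(2s)^{-1/2}$ on $(u-s,u]$, to $(2s)^{-1/2}$ on $(u,u+s]$, and to zero elsewhere. Then

$$\langle I\{\cdot>\tau\},\psi_{u,s}\rangle=\frac{(s-|\tau-u|)_+}{\sqrt{2s}}. \tag{2.1}$$

If $|u-u'|\ge2s-1$, a single date cannot affect the contrasts at both $u$ and $u'$. Their product thus vanishes on a synchronized event, wherever its date lies. Two distinct dates can make the product positive, once the series are oriented so that their jumps point upwards.

Our statistics are sums of such products. Errors in the estimated dates and signs can reduce their power, but create no bias under $H_0$. Forming independent Gaussian copies is a standard device, and projection on an estimated direction follows [16].

---

**Algorithm 1: Testing synchronization of many change-points**

**Input:** $\mathbf X,\Delta,\delta$, and constants $L,L'$.

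1. Draw independent standard Gaussian $n\times d$ arrays $\xi^1,\dots,\xi^6$, with average $\bar\xi$. Put $X^a=X+\sqrt6(\xi^a-\bar\xi)$. These are six independent copies of the data with noise variance $6$.

2. For each integer $m\in[5,N-5]$ and $a=1,2,3$, put
$$v^a_{mj}=\operatorname{sgn}\langle X^a_{\cdot j},\psi_{m\Delta,5\Delta}\rangle,\qquad Y^a_{mj}=v^a_{mj}X^{a+3}_{\cdot j},\qquad Y^a_m=d^{-1/2}\sum_jY^a_{mj}.$$

3. Let $J_m=(m\Delta-4\Delta,m\Delta+4\Delta]$. For a series $y$ with average $\bar y$ on $J_m$, let $\hat t_m(y)$ minimize $\sum_{i\in J_m,\,i\le t}(y_i-\bar y)$ over $|t-m\Delta|\le\Delta$. Put $\hat\tau_m=\hat t_m(Y^1_m)$ and $\hat\tau_{mj}=\hat t_m(Y^1_{mj})$.

4. Let $\mathcal S$ be the set of $s\in\{1,2,4,\dots\}$ with $h\le s\le\Delta\wedge L\delta^{-2}$. Compute
$$T=\frac d\lambda\sum_m\sum_{s\in\mathcal S}\sum_{(u,u')}\langle Y^2_m,\psi_{u,s}\rangle\langle Y^3_m,\psi_{u',s}\rangle.$$
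The last sum is over $u,u'\in s\mathbb Z$ with $2s-1\le u'-u\le6s$, both within $2\Delta$ of $m\Delta$ and within $L(s+w)$ of $\hat\tau_m$.

5. For $j<l$ put $s=\lceil|\hat\tau_{mj}-\hat\tau_{ml}|/2\rceil$ and $\operatorname{sg}_s(x)=\operatorname{sgn}(x)I\{|x|>\delta\sqrt s/4\}$. Let $G_{mjl}=0$ if $s=0$, and otherwise
$$G_{mjl}=s\,\operatorname{sg}_s\big(\langle Y^2_{mj},\psi_{\hat\tau_{mj},s}\rangle\big)\operatorname{sg}_s\big(\langle Y^2_{ml},\psi_{\hat\tau_{ml},s}\rangle\big).$$
Compute $G=d^{-1}\sum_m\sum_{j<l}G_{mjl}$.

6. Reject $H_0$ if $\max\{T,G\}>L'D^*$.

---

The pooled statistic $T$ handles lags up to order $\delta^{-2}$. The pairwise statistic $G$ handles longer ones.

### 2.2 Validity and power

**Theorem 2.1.** *For every $\eta\in(0,1)$ and $A\ge1$ there are constants $L,L',C^*$, depending only on $(\eta,A)$, with the following property. For all $d\ge2$, $n\ge32\Delta$ and $\delta>0$, Algorithm 1 rejects with probability at most $\eta$ on $\mathcal M_0$, and with probability at least $1-\eta$ on $\mathcal M_1(C^*D^*)$.*

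## 3 Optimality of the test

**Theorem 3.1.** *For every $\eta\in(0,1)$ there is $c^*>0$, depending only on $\eta$, with the following property. Let $d\ge2$, $n\ge32\Delta$, $0<\delta\le1$, and let $D$ be an integer with $1\le D\le c^*(D^*\wedge nd)$. Then every test $\phi$ satisfies*

$$\sup_{\mathcal M_0}\mathbb E\phi+\sup_{\mathcal M_1(D)}\mathbb E(1-\phi)\ge1-\eta.$$

*This remains true if all jumps are known to equal $\pm\delta$.*

**Corollary 3.1.** *In the same setting, let $nd\to\infty$ and fix $\eta\in(0,1)$. If $Nd^2E^4\to\infty$, then for every fixed $\varepsilon>0$, Algorithm 1 eventually has both errors at most $\eta$ against $\mathcal M_1(\varepsilon nd)$. If $Nd^2E^4$ is bounded, then for some $\varepsilon>0$, the two errors of every test eventually sum to at least $1-\eta$.*

**Remark 1.** Consider a temporary shift of length $O(\Delta)$ with independent random signs. Its $\chi^2$ divergence from pure noise is $\cosh(O(E))^d-1$, so it is undetectable when $\sqrt d\,E\to0$, even at known dates. By Corollary 3.1, synchronization of many such shifts can still be tested throughout the range $N^{-1/4}\ll\sqrt d\,E\ll1$.

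**Remark 2.** Take one event consisting of two comparable clusters, with lag of order $\Delta\asymp n$. For independent coordinates, the sufficient condition (5.4) of [15] becomes $n\delta^2\gg d^4$. Corollary 3.1 gives $n\delta^2\gg d^{-1/2}$, although under narrower noise assumptions.

**Remark 3.** Suppose the whole noise array is Gaussian with a known covariance whose spectrum lies in $[\sigma_-^2,\sigma_+^2]$. Adding independent noise turns it into white noise of variance $\sigma_+^2$. It can likewise be generated from white noise of variance $\sigma_-^2$. For $\delta\le\sigma_-$, both theorems therefore hold with constants depending also on $\sigma_\pm$.

## 4 The exact constant for two series with dependent errors

Let $d=2$ and $\theta_k=\tau_{k1}-\tau_{k2}$. We keep Assumption 1.1, require $|\delta_{kj}|\in[\delta,A\delta]$ under both hypotheses, and let $n\to\infty$.

**Assumption 4.1.**

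(i) For some $p>2$ and a fixed positive definite $\Sigma$, the errors can be coupled with a standard planar Brownian motion $\mathbb B$ so that $\max_{t\le n}|\sum_{i\le t}\mathbf e_i-\Sigma^{1/2}\mathbb B(t)|=O_{\mathbb P}(n^{1/p})$.

(ii) An integer $H\asymp\delta^{-2}$ with $\max_k|\theta_k|\le H$ is known.

(iii) $K\to\infty$ and $K\epsilon_n\log^4n\to0$, where $\epsilon_n=\delta n^{1/p}+E^{-1/2}$.

Part (i) follows from Theorem 3.1 of [15], which builds on [2, 9]. That theorem covers causal stationary errors with $p$ moments and sufficiently fast polynomial decay of functional dependence. For suitable $\delta$ and $\Delta$, part (iii) allows $K=n^a$ with any $0<a<(p-2)/(5p)$.

Write $\Omega=\Sigma^{-1}$, $\boldsymbol\delta_k=(\delta_{k1},\delta_{k2})^\top$, and

$$\kappa_k=\tfrac1{36}\,(\boldsymbol\delta_k^\top\Omega\boldsymbol\delta_k)\,\delta_{k1}^2\delta_{k2}^2\,(\Omega_{11}\Omega_{22}+\Omega_{12}^2).$$

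The alternative is that the weighted mean absolute lag is at least an integer $r=r_n$:

$$\sum_k\kappa_k|\theta_k|\ge r\sum_k\kappa_k. \tag{4.1}$$

The test averages the likelihood over each unknown date, a classical device for a single change [1, 6].

---

**Algorithm 2: Test with exact minimax power**

**Input:** $\mathbf X,H,r$, and a level $\alpha$. Put $b=H\lceil\log^2n\rceil$.

1. Flag $t$ if the averages of $\mathbf X$ on $(t-b,t]$ and $(t,t+b]$ differ in norm by more than $H^{-1/2}(\log n)^{-1/4}$. Let $\tilde\tau_1<\dots<\tilde\tau_{\hat K}$ be the flagged times with no flag among the preceding $4b$ times.

2. Estimate the levels by averages on $(\tilde\tau_k+3b,\tilde\tau_{k+1}-3b]$, with $\tilde\tau_0=0$ and $\tilde\tau_{\hat K+1}=n$. Let $\hat{\boldsymbol\delta}_k$ and $\hat{\mathbf m}_k$ be the difference and the midpoint of the estimated levels after and before $\tilde\tau_k$.

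3. Let $\hat\Sigma$ be the average of $(\mathbf b_{m+1}-\mathbf b_m)(\mathbf b_{m+1}-\mathbf b_m)^\top/(2H)$, where the $\mathbf b_m$ are sums of $\mathbf X$ over consecutive blocks of length $H$. Define $\hat\Omega$ and $\hat\kappa_k$ by substitution.

4. With $\mathbf S_k(t)=\sum_{\tilde\tau_k-4b<i\le t}(\mathbf X_i-\hat{\mathbf m}_k)$, put
$$\hat\ell_k(t_1,t_2)=\exp\Big\{-\sum_j\hat\delta_{kj}(\hat\Omega\mathbf S_k(t_j))_j+\tfrac12\hat\delta_{k1}\hat\delta_{k2}\hat\Omega_{12}|t_1-t_2|\Big\},\qquad \hat\Lambda_k(\theta)=\sum_{|t-\tilde\tau_k|\le3b}\hat\ell_k(t+\theta,t).$$

5. Choose $\hat{\mathbf v}_k$ with $\hat{\mathbf v}_k^\top\hat{\boldsymbol\delta}_k=0$ and $\hat{\mathbf v}_k^\top\hat\Sigma\hat{\mathbf v}_k=1$. Compute
$$\hat Q=\sum_k\Big\{\frac{\hat\Lambda_k(r)+\hat\Lambda_k(-r)}{2\hat\Lambda_k(0)}-1\Big\},$$
$$\hat U=\sum_k\sum_{|t-\tilde\tau_k|\le3b}\frac{\hat\ell_k(t,t)}{\hat\Lambda_k(0)}\Big\{\frac{[\hat{\mathbf v}_k^\top(\mathbf S_k(t+2H)-\mathbf S_k(t-2H))]^2}{4H}-1\Big\}.$$

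6. Reject if $\hat Q>z_{1-\alpha}(r^3\sum_k\hat\kappa_k)^{1/2}$ or $\hat U>\hat K^{11/20}$.

---

**Theorem 4.1.** *Grant the assumptions of this section, and suppose $r^3\sum_k\kappa_k\to\rho^2$ with $0<\rho<\infty$.*

*(i) The rejection probability of Algorithm 2 tends to $\alpha$ under $H_0$. Along every sequence satisfying (4.1), its lower limit is at least $\Phi(\rho-z_{1-\alpha})$.*

*(ii) Let the errors be i.i.d. $N(\mathbf 0,\Sigma)$ and let $n\ge12(K+1)\Delta$. Consider any tests whose asymptotic level is at most $\alpha$ uniformly over the dates. The upper limit of their minimal power, over dates satisfying (4.1), is at most $\Phi(\rho-z_{1-\alpha})$. This holds even if $K$, $\Sigma$ and all levels are known.*

For example, if $\Sigma=I_2$ and $|\delta_{kj}|=\delta$, the critical mean absolute lag is $(18\rho^2/K)^{1/3}\delta^{-2}$.

## 5 Conclusion

For separated events with comparable jumps no larger in order than the Gaussian noise, (1.5) gives the accuracy with which synchronization can be tested. Attaining it does not require the individual changes to be found. Sparse or very unequal jumps, adaptation to unknown $\delta$ and $\Delta$, and unknown dependence at low energy remain open. The constants in Algorithm 1 have not been optimized, and we report no numerical calibration.

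## 6 Proofs of Section 2

In this section $c,C$ depend only on $A$, while $C_L$ may also depend on $L$.

### 6.1 The oriented series

Fix $m$. All dates at distance less than $5\Delta$ from $m\Delta$ belong to one event, whose index we suppress. Call $j$ *active* if $|\tau_j-m\Delta|<4\Delta$. On $J_m$, up to an additive constant that none of our statistics sees, $Y^a_m$ equals

$$y_i=\sum_{j\text{ active}}b_jI\{i>\tau_j\}+z_i,\qquad b_j=d^{-1/2}v^a_{mj}\delta_j. \tag{6.1}$$

The $b_j$ are independent, and the $z_i$ are i.i.d. $N(0,6)$ and independent of them.

By (2.1), for active $j$ the contrast defining $v^a_{mj}$ has mean of order $|\delta_j|\sqrt\Delta$, with the sign of $\delta_j$. The estimated sign is thus wrong with probability at most $e^{-c\Delta\delta_j^2}$, and

$$\beta_j:=\mathbb Eb_j\asymp\frac{|\delta_j|(1\wedge|\delta_j|\sqrt\Delta)}{\sqrt d},\qquad \sum_j\operatorname{Var}b_j\le\frac4d\sum_j\delta_j^2e^{-c\Delta\delta_j^2}\le\frac C\Delta. \tag{6.2}$$

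Hence $0\le\beta_j\le C\sqrt\lambda/d$, and under the alternative also $\beta_j\ge c\sqrt\lambda/d$. The covariance matrix of $y$ has operator norm at most $6+8\Delta\sum_j\operatorname{Var}b_j\le C$. Put $f_m=\mathbb Ey$ and $\beta=\sum_j\beta_j$. A single series $Y^a_{mj}$ has the same form, with $d$ replaced by $1$.

Assign to each event its *home index*, the $m$ with $\min_j\tau_j\le m\Delta<\min_j\tau_j+\Delta$. All its dates lie within $\Delta$ of $m\Delta$. The next lemma is a variant of the usual CUSUM localization bound.

**Lemma 6.1.** *Let $m$ be a home index. Suppose integers $t_0$ and $q\ge0$ satisfy $|t_0-m\Delta|\le\Delta$ and $\sum_{|\tau_j-t_0|>q}\beta_j\le\beta/8$. Then, for positive $x\ge10q$,*

$$\mathbb P(|\hat t_m(y)-t_0|>x)\le C/(\beta^2x).$$

*Proof.* We may assume $x\le2\Delta$. The function $f_m$ increases from $0$ to $\beta$, and its average $\bar f$ lies in $[3\beta/8,5\beta/8]$. So $f_m(i)-\bar f\ge\beta/4$ for $i>t_0+q$, and $f_m(i)-\bar f\le-\beta/4$ for $i\le t_0-q$. For $|t-t_0|\ge10q$, the expected criterion at $t$ therefore exceeds that at $t_0$ by at least

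$$\beta(|t-t_0|-q)/4-\beta q\ge\beta|t-t_0|/8.$$

With $Z_t$ the partial sums of $z$, the event in the lemma implies

$$\max_{|t-t_0|>x}\frac{|Z_t-Z_{t_0}|}{|t-t_0|}+|\bar z|+2\max_i\Big|\sum_j(b_j-\beta_j)I\{i>\tau_j\}\Big|\ge\frac\beta8.$$

Apply the Hájek–Rényi inequality [5], Chebyshev's inequality and Kolmogorov's inequality to the three terms. By (6.2), the probability is at most $C\beta^{-2}(x^{-1}+\Delta^{-1})$. $\square$

### 6.2 The pooled statistic

Let $\mathcal F$ be generated by $X^1$ and $X^4$. It determines all estimated dates, and is independent of $Y^2$ and $Y^3$.

**Lemma 6.2.** *Under either hypothesis, $\operatorname{Var}(T\mid\mathcal F)\le C_LD^{*2}$ and*

$$\mathbb E(T\mid\mathcal F)=\frac d\lambda\sum_m\sum_{s\in\mathcal S}\sum_{(u,u')}\sum_{j,l\text{ active}}\beta_j\beta_l\frac{(s-|\tau_j-u|)_+(s-|\tau_l-u'|)_+}{2s}. \tag{6.3}$$

*All terms are nonnegative, and they vanish under $H_0$.*

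*Proof.* The claims about the mean follow from independence and (2.1).

The $m$-th summand of $\lambda T/d$ is $y^\top My'$, where $y,y'$ are independent copies of (6.1). Its conditional variance is at most $C(|M|^2+|Mf_m|^2+|M^\top f_m|^2)$.

Write $M=\sum_s\Psi_sB_s\Psi_s^\top$, where $\Psi_s$ has columns $\psi_{u,s}$, $u\in s\mathbb Z$, $|u-m\Delta|\le2\Delta$. These columns form two orthonormal families, so $\Psi_s$ has operator norm at most $\sqrt2$. The zero–one matrix $B_s$ has at most six ones in each row and column, and at most $C_L(1+w/s)$ ones in all.

If $w<s\le\Delta$, then $w=1/\lambda$ and $\lambda s>1$. Hence $1+w/s\le2(w/s+\lambda s)$ for all $s\in\mathcal S$. Also, by (2.1),

$$|\Psi_s^\top f_m|\le\sum_u\langle f_m,\psi_{u,s}\rangle\le\beta\sqrt{s/2}\le C\sqrt{\lambda s}.$$

Summing geometric series in $s$ gives

$$|M|+|Mf_m|+|M^\top f_m|\le C_L\Big\{\sqrt{w/(h\vee1)}+\sqrt{\lambda(\Delta\wedge\delta^{-2})}\Big\}.$$

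Summands with $|m-m'|\ge10$ are conditionally independent. Finally, $Nw=N^2\lambda^2h^3$ and $\Delta\wedge\delta^{-2}=\lambda/(d\delta^4)$. Therefore

$$\operatorname{Var}(T\mid\mathcal F)\le C_L\Big\{\frac{N^2d^2h^3}{h\vee1}+\frac{Nd}{\delta^4}\Big\}\le C_LD^{*2}.\qquad\square$$

### 6.3 The pairwise statistic

Call a pair of dates in one event *long* if their distance exceeds $L\delta^{-2}$. Let $\mathcal D_{\rm long}$ be $d^{-1}$ times the sum of the distances over all unordered long pairs.

**Lemma 6.3.** *Under $H_0$, $\mathbb EG=0$ and $\operatorname{Var}G\le C_LD^{*2}$. Under the alternative, if $L$ is large enough, there is a variable $G'\le G$ with*

$$\mathbb EG'\ge\mathcal D_{\rm long}/4,\qquad \operatorname{Var}G'\le C_LD^*(D^*+\mathcal D_{\rm long}).$$

*Proof.* Given $\mathcal F$, the two factors of $G_{mjl}$ are independent. The mean of the first is

$$\mathbb Ev^2_{mj}\cdot\mathbb E\big[\operatorname{sg}_s\langle X^5_{\cdot j},\psi_{\hat\tau_{mj},s}\rangle\mid\mathcal F\big].$$

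It is zero if the contrast has mean zero. Otherwise both expectations have the sign of $\delta_j$. The second factor behaves in the same way. Thus $\mathbb EG_{mjl}\ge0$. Under $H_0$ equality holds, because $|\hat\tau_{mj}-\hat\tau_{ml}|\ge2s-1$.

*Pairs that are not long.* Suppose $j,l$ are active and $\theta=|\tau_j-\tau_l|\le L\delta^{-2}$. The integers $s-|\tau_j-\hat\tau_{mj}|$ and $s-|\tau_l-\hat\tau_{ml}|$ sum to at most $1+\theta$, so one of them is at most $\theta$. If $s\ge6A\theta$, the corresponding contrast of $X^5$ has absolute mean at most $\delta\sqrt s/8$. Then $\mathbb P(G_{mjl}\ne0\mid\mathcal F)\le2e^{-c\delta^2s}$. The same bound holds for every $s$ if $j$ or $l$ is inactive. In both cases $\mathbb EG_{mjl}^2\le C_L\delta^{-4}$. For these terms put $G'_{mjl}=G_{mjl}$.

*Long pairs.* Now let $j,l$ be active with $\theta>L\delta^{-2}$. A negative factor requires a wrong sign, or noise larger than $\delta\sqrt s/4$. Since $s\le\Delta$, this has conditional probability at most $Ce^{-c\delta^2s}$. The negative part of $G_{mjl}$ thus has second moment at most $C\delta^{-4}$. At indices other than the home index, of which there are at most eight, put $G'_{mjl}=G_{mjl}\wedge0$.

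At the home index put $G'_{mjl}=G_{mjl}\wedge(\theta/3)$. Here $E\ge\delta^2\theta>1$, so Lemma 6.1 applies to each single series with $q=0$ and $\beta\ge c\delta$. Except with probability $C/(\delta^2\theta)$, both estimated dates are within $\theta/8$ of the true ones. In that case $s\ge3\theta/8$, and both contrasts of $X^5$ have absolute mean at least $\delta\sqrt s/3$. It follows that $\mathbb P(G_{mjl}<\theta/3)\le C/(\delta^2\theta)$. Together with the bound on the negative part, this gives

$$\mathbb EG'_{mjl}\ge\theta/3-C\delta^{-2},\qquad \operatorname{Var}G'_{mjl}\le C\theta\delta^{-2}.$$

Let $G'=d^{-1}\sum G'_{mjl}$. Then $\mathbb EG'\ge(1/3-C/L)\mathcal D_{\rm long}$. Each term is independent of all but $Cd$ others, so

$$\operatorname{Var}G'\le\frac Cd\sum\operatorname{Var}G'_{mjl}\le C_L(Nd\delta^{-4}+\delta^{-2}\mathcal D_{\rm long}).$$

Use $D^*\ge\sqrt{Nd}\,\delta^{-2}\ge\delta^{-2}$, and note that $G'=G$ under $H_0$. $\square$

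### 6.4 Proof of Theorem 2.1

For any $L$, Lemmas 6.2 and 6.3 and Chebyshev's inequality give level $\eta$ once $L'$ is large. Now let $\mathcal D\ge C^*D^*$.

For event $k$, choose a median $t_k$ among its dates and put $x_j=|\tau_{kj}-t_k|$. Let $q_k$ be the $\lceil\varepsilon d\rceil$-th largest $x_j$. Fewer than $\varepsilon d$ of the $x_j$ exceed $q_k$. So, for a small $\varepsilon=\varepsilon(A)$, Lemma 6.1 applies to the pooled series with $t_0=t_k$, $q=q_k$ and $\beta\ge c\sqrt\lambda$.

Call $k$ *good* if $|\hat\tau_m-t_k|\le10q_k+Lw$ at its home index. This fails with probability at most $C/L$ if $w=1/\lambda$. It cannot fail if $w=\Delta$ and $L\ge2$.

Let $P_k$ be the set of pairs $(j,l)$ with $\tau_{kj}\le t_k\le\tau_{kl}$ and $\tau_{kl}-\tau_{kj}\ge q_k\vee1$. At least $d/2$ dates lie weakly on each side of $t_k$, so

$$\frac1d\sum_{P_k}(\tau_{kl}-\tau_{kj})\ge\frac12\sum_{x_j\ge q_k}x_j\ge\frac\varepsilon2\sum_jx_j. \tag{6.4}$$

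If $\mathcal D_{\rm long}\ge\varepsilon\mathcal D/8$, Lemma 6.3 and Chebyshev's inequality give the required power for large $C^*$.

Otherwise, remove the long pairs from $P_k$. If $h\ge1$, also remove the pairs at distance less than $6h$; summed over $k$, they contribute at most $6Ndh\le6D^*$ to (6.4). Let $D_k$ be what remains of the left side of (6.4). For large $C^*$ we have $\sum_kD_k\ge\varepsilon\mathcal D/4$.

Take a remaining pair, at distance $\theta$. If $\theta\le2$, choose $s=1$. Otherwise choose the dyadic $s$ with $3s\le\theta<6s$. In both cases $s\in\mathcal S$. Let $u,u'$ be the points of $s\mathbb Z$ nearest to the two dates. Then $2s-1\le u'-u\le6s$, and both points are within $2\Delta$ of $m\Delta$ and within $7s$ of $t_k$.

Since $q_k<6s$, the pair $(u,u')$ occurs in $T$ whenever $k$ is good and $L\ge67$. Its fraction in (6.3) is at least $s/8\ge\theta/48$. As $\beta_j\beta_l\ge c\lambda/d^2$, we obtain

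$$\mathbb E(T\mid\mathcal F)\ge c\sum_{k\text{ good}}D_k.$$

By Markov's inequality, the good events carry at least half of $\sum_kD_k$, except with probability $C/L$. Choose $L$ so that this probability is at most $\eta/2$ and the earlier requirements hold. Then choose $L'$, and finally $C^*$. Chebyshev's inequality given $\mathcal F$ completes the proof. $\square$

## 7 Proofs of Section 3

We compare mixtures by the second moment method [7], using $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. Constants $C$ are absolute.

### 7.1 A likelihood ratio martingale

Form $K'=\lfloor(N-10)/22\rfloor\ge N/54$ consecutive blocks of length $22\Delta$. Within a block, let series $j$ have mean $\pm\delta$ on $(12\Delta-a_j,22\Delta]$ and zero elsewhere, where $0\le a_j\le2\Delta$. The signs are independent and uniform over series and blocks. Each block contains two events, and the second is synchronized. Assumption 1.1 holds if the $a_j$ in each block differ by at most $\Delta$.

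Take the mixture with all $a_j=0$ as the reference law. For one series in one block, let $Z$ be the sum of the observations on $(12\Delta,22\Delta]$, and $W_a$ the sum on $(12\Delta-a,12\Delta]$. The likelihood ratio of $a_j=a$ to $a_j=0$ is

$$R_a=e^{-\delta^2a/2}\{\cosh(\delta W_a)+\tanh(\delta Z)\sinh(\delta W_a)\}.$$

Under the reference law, $W$ is a standard Gaussian random walk independent of $Z$. Hence $(R_a)$ is a martingale, and

$$F(a):=\mathbb ER_a^2=\cosh(\delta^2a)+t\sinh(\delta^2a),\qquad t=\mathbb E\tanh^2(\delta Z).$$

We have $t\le1\wedge(10E+100E^2)\le C(E\wedge1)$. For real $a\in[0,2\Delta]$, it follows that

$$0\le(\log F)'(a)\le\delta^2\{\tanh(\delta^2a)+t\}\le C\lambda/d. \tag{7.1}$$

Put $d'=\lfloor d/2\rfloor\ge d/3$. Let $U_a$ and $V_a$ be the products of the $R_a$ over $j\le d'$ and over $j>d'$. They are independent martingales. Since $\lambda w\le1$, (7.1) gives

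$$\mathbb E(U_b-U_a)^2\vee\mathbb E(V_b-V_a)^2\le C\lambda(b-a),\qquad 0\le a\le b\le2w. \tag{7.2}$$

### 7.2 Proof of Theorem 3.1

We first choose a small $c_1=c_1(\eta)$, and then a much smaller $c^*$.

**Case 1: $D\le c_1\sqrt{Nd}/\delta^2$.** Put $s=\min\{D,\lfloor\delta^{-2}\rfloor,\Delta\}$ and $m=\lceil D/s\rceil\le2D/s$. There are $M=K'd'\ge Nd/162$ pairs consisting of a block and a series $j\le d'$. According to the value of $s$, either $m=1$, or $m\le4c_1\sqrt{Nd}$, or $m\le2c^*Nd$. Thus $m\le M$.

Form $m$ disjoint groups of $\lfloor M/m\rfloor$ such pairs. In each group choose one pair uniformly and give it $a_j=s$. All other $a_j$ are zero. At most half the series move in any event, so $\mathcal D=ms\ge D$.

Since $s\lambda/d\le1$, (7.1) bounds the divergence from the reference law by

$$1+\chi^2=\Big(1+\frac{F(s)-1}{\lfloor M/m\rfloor}\Big)^m\le\exp\Big\{\frac{CD^2\delta^2(E\wedge1)}{sNd}\Big\}.$$

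Either $s=D$ or $s\ge(E\wedge1)/(2\delta^2)$. The exponent is therefore at most $C(\delta^2D+\delta^4D^2)/(Nd)\le Cc_1$. This proves the claim for small $c_1$.

**Case 2: $D>c_1\sqrt{Nd}/\delta^2$.** If $c^*<c_1/2$, the second term of $D^*$ must exceed the first. Note that

$$d\delta^2w=\min\{dE,(E\wedge1)^{-1}\}\le\sqrt d. \tag{7.3}$$

If $w<1$, then $w=1/\lambda$, and the second term would be at most $\sqrt N\,dw^{3/2}\le\sqrt{Nd}/\delta^2$. Hence $w\ge1$. Moreover $h\wedge\Delta\le w$, so

$$r:=D/(Nd)\le2c^*\min\{h,h^{3/2},w\}. \tag{7.4}$$

Put $s=\lceil1000r\rceil$ and $\pi=500r/s\le1/2$. For small $c^*$ we have $s\le w$.

Both priors treat the blocks independently. With probability $1-\pi$, a block has all $a_j=0$. Otherwise, draw $a$ uniformly from $\{0,\dots,\lfloor w\rfloor-1\}$, and use a fair coin to assign values to the groups $j\le d'$ and $j>d'$:

- under the null prior, the values are $(a,a)$ or $(a+s,a+s)$;
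- under the alternative prior, they are $(a+s,a)$ or $(a,a+s)$.

Let $p_0,p_1$ be the resulting densities of one block with respect to the reference law. Then $p_0\ge1/2$, and the first-order terms cancel exactly:

$$p_0-p_1=\frac{\pi}{2\lfloor w\rfloor}\sum_a(U_{a+s}-U_a)(V_{a+s}-V_a).$$

The covariance of two increments of a martingale is the variance of the increment over their overlap. By independence and (7.2),

$$\mathbb E\frac{(p_1-p_0)^2}{p_0}\le\frac{C\pi^2\lambda^2}{w^2}\sum_{a,a'}(s-|a-a'|)_+^2\le\frac{C\pi^2\lambda^2s^3}w=\frac{C\pi^2s^3}{Nh^3}.$$

By (7.4), $\pi^2s^3\le C(r^2+r^3)\le Cc^{*2}h^3$. The full mixtures thus satisfy $1+\chi^2\le\exp(Cc^{*2})$.

It remains to check the separation. Under the alternative prior, $\mathcal D$ is $d's$ times a $\mathrm{Binomial}(K',\pi)$ variable, and its mean is at least $3D$. By (7.3) and (7.4),

$$c_1\sqrt N\,dw<D\le2c^*Ndw.$$

Hence $K'\pi\ge D/(dw)\ge c_1\sqrt N\ge c_1^2/(2c^*)$. Chebyshev's inequality gives $\mathbb P(\mathcal D<D)\le Cc^*/c_1^2$. The two errors of any test sum to at least $1-\mathrm{TV}-\mathbb P(\mathcal D<D)$, which exceeds $1-\eta$ for small $c^*$. $\square$

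### 7.3 Proof of Corollary 3.1

We have $\lambda\Delta=dE(E\wedge1)$ and

$$D^*/(nd)\le(NdE^2)^{-1/2}+(N\lambda^2\Delta^2)^{-1/3}.$$

The right side tends to zero if $Nd^2E^4\to\infty$, so Theorem 2.1 applies. If $Nd^2E^4$ is bounded, then so are $N\lambda^2\Delta^2$ and $\lambda\Delta$. Then $w\ge c\Delta$, $h\ge c\Delta$ and $D^*\ge c\,nd$, so Theorem 3.1 applies. $\square$

## 8 Proofs of Section 4

### 8.1 One event in continuous time

Let $(u_1,u_2)$ range over a compact set of linearly independent pairs in $\mathbb R^2$. All bounds below are uniform over this set. Put $u=u_1+u_2$, $\gamma_{jl}=u_j^\top u_l$, $\mathbf 1=(1,1)$, and

$$\varphi(t,t')=\tfrac12\sum_{j,l}\gamma_{jl}|t_j-t'_l|,\qquad \kappa=|u|^2(\gamma_{11}\gamma_{22}+\gamma_{12}^2)/36.$$

Let $B$ be a two-sided planar Brownian motion. For $t\in\mathbb R^2$, let $\mathbb P_t$ be the law of

$$Y(s)=B(s)+\tfrac12\sum_ju_j(|s-t_j|-|t_j|).$$

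The Cameron–Martin formula gives

$$\ell(t):=\frac{d\mathbb P_t}{d\mathbb P_0}=\exp\Big\{-\sum_ju_j^\top Y(t_j)+\tfrac12\gamma_{12}|t_1-t_2|\Big\}.$$

Set $\Lambda(\theta)=\int\ell(s+\theta,s)\,ds$ and $\pi(s)=\ell(s,s)/\Lambda(0)$. With $v$ a unit vector orthogonal to $u$, define

$$Q_x=\frac{\Lambda(x)+\Lambda(-x)}{2\Lambda(0)}-1,\qquad U=\int\pi(s)\Big\{\frac{[v^\top(Y(s+2)-Y(s-2))]^2}4-1\Big\}ds.$$

**Lemma 8.1.** *Let $x,y\in[0,1]$, $|\theta|\le1$ and $t\in[-1,1]^2$.*

*(a) Under $\mathbb P_t$, for every finite $q\ge1$, $\|\ell(s+\theta,s)/\Lambda(0)\|_q\le C_qe^{-c_q|s|}$ and $\|Q_x\|_q\le C_qx$.*

*(b) $\mathbb E_{(\theta,0)}Q_x^i=\mathbb E_0[(1+Q_{|\theta|})Q_x^i]$ for $i=0,1,2$. In particular $\mathbb E_0Q_x=0$.*

*(c) $\mathbb E_0Q_xQ_y=\kappa g(x,y)+O(x^2y^2)$, where $g(x,y)=\frac12(x\wedge y)^2\{3(x\vee y)-(x\wedge y)\}$.*

*(d) $\mathbb E_0U=0$, $\mathbb E_{(\theta,0)}U\ge c\theta^2$ and $\mathbb E_{(\theta,0)}U^2\le C$.*

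*Proof.* (a) Let $\zeta_s=\exp\{C+C\sup_{|a|\le1}|Y(s+a)-Y(s)|\}$. Each of its moments is bounded uniformly in $s$. We have $\ell(s+\theta,s)\le\zeta_s\ell(s,s)$ and $\Lambda(0)\ge\max\{\ell(s,s)/\zeta_s,1/\zeta_0\}$. The ratio is therefore at most $\zeta_0\zeta_s^2\{1\wedge\ell(s,s)\}$. Since $\mathbb E_t\ell(s,s)^{1/2}\le Ce^{-|u|^2|s|/8}$, Hölder's inequality gives the first bound.

Put $A_1=\ell(s+x,s)/\ell(s,s)$ and $A_2=\ell(s,s+x)/\ell(s,s)$. Because $\int\ell(s+x,s+x)\,ds=\Lambda(0)$,

$$2Q_x=-\int\pi(s)\{(A_1-1)(A_2-1)+A_1A_2(e^{-\gamma_{12}x}-1)\}\,ds.$$

The expression in braces has every $\mathcal L_q$ norm $O(x)$. Minkowski's and Hölder's inequalities give the second bound.

(b) The shift $Y\mapsto Y(\cdot-s)-Y(-s)$ carries $\mathbb P_t$ to $\mathbb P_{t+s\mathbf 1}$, and divides each $\Lambda(\theta)$ by $\ell(-s,-s)$. For a shift-invariant functional $F\ge0$, therefore,

$$\mathbb E_0\Big[F\frac{\Lambda(t_1-t_2)}{\Lambda(0)}\Big]=\int\mathbb E_{t+s\mathbf 1}\frac F{\Lambda(0)}\,ds=\int\mathbb E_t[F\pi(-s)]\,ds=\mathbb E_tF. \tag{8.1}$$

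Time reversal carries $\mathbb P_t$ to $\mathbb P_{-t}$ and preserves $Q_x$. Average (8.1) over $t=(\pm\theta,0)$, with $F=(1+Q_x)^i$.

(c) Define $\mathcal K(t,t')=\mathbb E_0[\ell(t)\ell(t')/\Lambda(0)]$. By (8.1),

$$\mathbb E_0\frac{\Lambda(t_1-t_2)\Lambda(t_1'-t_2')}{\Lambda(0)^2}=\int\mathcal K(t,t'+s\mathbf 1)\,ds.$$

The mixed increment of $\Lambda(t_1-t_2)/\Lambda(0)$ over $[0,x]^2$ is $-2Q_x$. Hence $4\mathbb E_0Q_xQ_y$ is the integral over $s$ of the fourfold mixed increment of $\mathcal K$ over the box

$$\mathcal B_s=[0,x]^2\times[s,s+y]^2.$$

On this box $\mathcal K\le Ce^{-c|s|}$, by (a).

The product $\ell(t)\ell(t')$ equals $e^{\varphi(t,0)+\varphi(t',0)-\varphi(t,t')}$ times the density for adding both changes of drift. Applying this change of drift to $\Lambda(0)$ gives

$$\mathcal K=e^{-\varphi}\,\Psi,\qquad \Psi(t,t')=\mathbb E_0\Big[\Big(\int\ell(a,a)e^{|u|^2|a|-\varphi(a\mathbf 1,t)-\varphi(a\mathbf 1,t')}da\Big)^{-1}\Big].$$

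Differentiating the inner integral in distinct variables among $t_1,t_2,t_1',t_2'$ multiplies its integrand by bounded factors. So all mixed derivatives of $\Psi$ in distinct variables are bounded by $C\Psi$. In particular, $\log\mathcal K$ is Lipschitz.

In the factor $e^{-\varphi}$, replace $|\cdot|$ by its convolution with a smooth probability density $\omega_\epsilon$ supported on $[-\epsilon,\epsilon]$. Call the results $\varphi_\epsilon$ and $\mathcal K_\epsilon$. The first derivatives of $\varphi_\epsilon$ are bounded. Its only nonzero higher derivatives in distinct variables are $\partial_{t_j}\partial_{t_l'}\varphi_\epsilon=-\gamma_{jl}\omega_{jl}$, where $\omega_{jl}=\omega_\epsilon(t_j-t_l')$. Therefore

$$\partial_{t_1}\partial_{t_2}\partial_{t_1'}\partial_{t_2'}\mathcal K_\epsilon=\mathcal K_\epsilon\Big\{\gamma_{11}\gamma_{22}\,\omega_{11}\omega_{22}+\gamma_{12}^2\,\omega_{12}\omega_{21}+O\Big(1+\sum_{j,l}\omega_{jl}\Big)\Big\}.$$

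Integrate over $\mathcal B_s$ and then over $s$. The remainder contributes $O(x^2y^2)$. Where either product of two $\omega$'s is nonzero, $\mathcal K_\epsilon=\mathcal K(0,0)+O(x+y+\epsilon)$. As $\epsilon\to0$, the integral of each product tends to

$$\int\operatorname{length}([0,x]\cap[s,s+y])^2\,ds=\tfrac23g(x,y).$$

Since $(x+y)g(x,y)\le3x^2y^2$, we obtain

$$\mathbb E_0Q_xQ_y=\tfrac16\mathcal K(0,0)(\gamma_{11}\gamma_{22}+\gamma_{12}^2)\,g(x,y)+O(x^2y^2).$$

Dufresne's identity [4] states that, for a standard Brownian motion $W$, the integral $\int_0^\infty e^{W(s)-s/2}ds$ has the law of $2/\xi$, with $\xi$ standard exponential. For independent copies $\xi_1,\xi_2$, this gives

$$\mathcal K(0,0)=\mathbb E_0\frac1{\Lambda(0)}=\frac{|u|^2}2\,\mathbb E\frac{\xi_1\xi_2}{\xi_1+\xi_2}=\frac{|u|^2}6.$$

(d) The density $\pi$ depends only on $u^\top Y$, which is independent of $v^\top Y$. The expression in braces in $U$ has bounded second moment, so Jensen's inequality gives $\mathbb EU^2\le C$. Its mean is $(v^\top u_1)^2/4$ times the squared length of the overlap between $[s-2,s+2]$ and the interval with endpoints $0,\theta$. This overlap equals $|\theta|$ for $|s|\le1$.

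Finally, $\log\ell(s,s)=-u^\top B(s)-|u|^2|s|/2+O(1)$, so $\Lambda(0)$ is uniformly bounded in probability. Hence $\mathbb E\int_0^1\pi\ge\mathbb E[\zeta_0\Lambda(0)]^{-1}\ge c$. $\square$

### 8.2 Reduction to independent events

For event $k$ take $u_j=\sqrt H\,\delta_{kj}(\Sigma^{-1/2})_{\cdot j}$. These pairs stay in a compact set of the required kind, and the corresponding constant is $\bar\kappa_k=H^3\kappa_k\asymp1$.

Put $B_k(s)=H^{-1/2}\{\mathbb B(\tau_{k2}+Hs)-\mathbb B(\tau_{k2})\}$ for $|Hs|\le2\Delta$, and continue it with independent Brownian motions. This defines independent processes $Y_k$ with laws $\mathbb P_{(\theta_k/H,0)}$. Denote their functionals by $\ell_k,\Lambda_k,Q_{k,x},U_k$, where $x=r/H\asymp K^{-1/3}$.

**Lemma 8.2.** *We have $\mathbb P(\hat K=K)\to1$, $r^3\sum_k\hat\kappa_k\to\rho^2$ in probability, and*

$$\hat Q=\sum_kQ_{k,x}+o_{\mathbb P}(1),\qquad \hat U=\sum_kU_k+o_{\mathbb P}(1).$$

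*Proof.* All stochastic orders are uniform in $k$. With probability tending to one,

$$|\mathbb B(t)-\mathbb B(t')|\le C\sqrt{(|t-t'|\vee1)\log n},\qquad 0\le t,t'\le n. \tag{8.2}$$

The noise in Step 1 is thus $O_{\mathbb P}((H\log n)^{-1/2})$. So each $\tau_{k2}$ is flagged, and every flag lies within $2b$ of some $\tau_{k2}$. Since $b=o(\Delta)$, we get $\hat K=K$ and $|\tilde\tau_k-\tau_{k2}|\le2b$.

By the coupling and (8.2), the estimated levels have error $O_{\mathbb P}(H^{-1/2}\epsilon_n\sqrt{\log n})$.

The vectors $(\mathbf b_{m+1}-\mathbf b_m)/\sqrt{2H}$ are sums of three parts: a one-dependent $N(\mathbf 0,\Sigma)$ sequence, a uniform $O_{\mathbb P}(\epsilon_n)$ error, and a bounded mean. The mean is nonzero for a fraction $O(H/\Delta)=O(\epsilon_n^2)$ of the indices. The Cauchy–Schwarz inequality gives $\hat\Sigma-\Sigma=O_{\mathbb P}(\epsilon_n)$. This proves the claim about $\hat\kappa_k$.

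On the windows in Step 4, $|Y_k|\le C\log^2n$. Let $\theta\in\{0,\pm r\}$, and let $s$ be within $1/H$ of $(t-\tau_{k2})/H$. The preceding bounds give

$$\log\frac{\hat\ell_k(t+\theta,t)}{\hat\ell_k(\tau_{k2},\tau_{k2})}=\log\ell_k(s+\theta/H,s)+O_{\mathbb P}(\epsilon_n\log^{5/2}n).$$

The windows contain all $|s|\le\log^2n$. Except with probability $CKe^{-c\log^2n}$, we have $\ell_k(s+\theta/H,s)\le e^{-c|s|}$ for all $k$ and all larger $|s|$. Also $\Lambda_k(\theta/H)\ge e^{-C\sqrt{\log n}}$, by (8.2). Consequently

$$\frac{\hat\Lambda_k(\theta)}{H\,\hat\ell_k(\tau_{k2},\tau_{k2})}=\Lambda_k(\theta/H)\{1+O_{\mathbb P}(\epsilon_n\log^{5/2}n)\}. \tag{8.3}$$

The relative error is $o_{\mathbb P}(1/K)$, and $\sum_k(1+Q_{k,x})=O_{\mathbb P}(K)$. This proves the claim about $\hat Q$.

The weights in $\hat U$ have the same relative error. The normalized increments are $O_{\mathbb P}(\sqrt{\log n})$, and are approximated with error $O_{\mathbb P}(\epsilon_n\log n)$, up to an irrelevant sign. The error per event is thus $O_{\mathbb P}(\epsilon_n\log^{7/2}n)=o_{\mathbb P}(1/K)$. $\square$

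### 8.3 Proof of Theorem 4.1

Put $y_k=|\theta_k|/H$, $Q=\sum_kQ_{k,x}$ and $\rho_n^2=x^3\sum_k\bar\kappa_k\to\rho^2$. Under any lags, Lemma 8.1(a) gives

$$\sum_k\mathbb EQ_{k,x}^4\le CKx^4\to0. \tag{8.4}$$

*Size.* Under $H_0$, $Q$ has mean zero and variance $\rho_n^2+O(Kx^4)$. By (8.4) and Lyapunov's theorem, $Q\Rightarrow N(0,\rho^2)$. Also $\sum_kU_k=O_{\mathbb P}(\sqrt K)$. Lemma 8.2 gives asymptotic size $\alpha$.

*Power.* We may argue along subsequences. If $\sum_ky_k^2>K^{3/5}$, then Lemma 8.1(d) and Chebyshev's inequality show that $\hat U$ rejects with probability tending to one. So assume $\sum_ky_k^2\le K^{3/5}$, and put

$$a_n=\frac{\sum_k\bar\kappa_ky_k}{x\sum_k\bar\kappa_k}\ge1.$$

The identity $g(x,y)=\frac12x^2(3y-x)+\frac12(x-y)_+^3$ and Lemma 8.1(b,c) yield

$$\mathbb EQ\ge\tfrac12(3a_n-1)\rho_n^2-Cx^2\sum_ky_k^2=\tfrac12(3a_n-1)\rho_n^2-o(1).$$

They also give $|\mathbb EQ_{k,x}|\le Cx^2y_k$, so $\sum_k(\mathbb EQ_{k,x})^2\to0$. With norms taken under $\mathbb P_0$,

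$$|\mathbb EQ_{k,x}^2-\mathbb E_0Q_{k,x}^2|\le\|Q_{k,y_k}\|_2\|Q_{k,x}\|_4^2\le Cx^2y_k^{3/2}.$$

By the Cauchy–Schwarz inequality,

$$x^2\sum_ky_k^{3/2}\le Cx^2(a_nKx)^{1/2}K^{3/10}\le C\sqrt{a_n}\,K^{-1/30}.$$

Thus $\operatorname{Var}Q=\rho^2+o(\sqrt{a_n})$. If $a_n\to\infty$, Chebyshev's inequality gives power tending to one. If $a_n$ is bounded, then $Q-\mathbb EQ\Rightarrow N(0,\rho^2)$ by (8.4), while $\mathbb EQ\ge\rho^2-o(1)$. This proves (i).

*Lower bound.* Draw the $\tau_{k2}$ independently and uniformly from $12k\Delta+\{0,\dots,\Delta\}$. Take $\theta_k=0$ under the null, and independent $\theta_k=\pm r$ with fair signs under the alternative. For large $n$ both priors satisfy the assumptions, and the second satisfies (4.1).

The likelihood ratio of the two mixtures is

$$\prod_k\frac{\tilde\Lambda_k(r)+\tilde\Lambda_k(-r)}{2\tilde\Lambda_k(0)}.$$

Here $\tilde\Lambda_k$ is defined like $\hat\Lambda_k$, but with the true levels and covariance, and with the sum taken over the support of $\tau_{k2}$.

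For Gaussian errors the coupling is exact. With probability $1-O(Kb/\Delta)\to1$, every $\tau_{k2}$ is at least $b$ from the ends of its support. The argument for (8.3) then shows that, under the null mixture, the likelihood ratio equals $e^{o_{\mathbb P}(1)}\prod_k(1+Q_{k,x})$.

By (8.4), $\max_k|Q_{k,x}|\to0$ and $\sum_kQ_{k,x}^2\to\rho^2$ in probability. The log-likelihood ratio therefore converges in law to $N(-\rho^2/2,\rho^2)$. By Le Cam's third lemma and the Neyman–Pearson lemma, the average power is at most $\Phi(\rho-z_{1-\alpha})+o(1)$. The minimal power is no larger, which proves (ii). $\square$
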